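# GAUSSIAN PROCESS-BASED SEARCH CAN MISS AN OPTIMAL SET OF POSITIVE MEASURE: SHARP HÖLDER THRESHOLDS IN ONE DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pure random search finds every set of positive measure, so it converges without any continuity of the objective. The Gaussian process-based search (GPS) algorithm also samples from densities that are positive almost everywhere, but its convergence theorem assumes continuity at the optimal set. In this paper we show that this assumption cannot be replaced by a positive-measure condition. We study deterministic problems on an interval, with linear interpolation weights and Brownian or exponential covariance. We construct a bounded objective whose optimal set has positive measure and, with probability as close to one as desired, is never sampled. Outside this set the objective agrees with a Hölder continuous background of any prescribed exponent below 1/2. When one point is sampled per iteration this is sharp: with exponent 1/2, every set of positive measure is found almost surely. For sets on which the background is below its maximum, the threshold is 1/3.

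## 1 INTRODUCTION

The classical guarantee for random search is that of Solis and Wets (1981). An algorithm that eventually samples every set of positive measure converges whenever the near-optimal solutions have positive measure. No deterministic algorithm has this property, because its countable trajectory can be covered by an open set of arbitrarily small measure.

Sun, Hong, and Hu (2011) proposed the GPS algorithm, which samples from a density proportional to the probability of improving on the best value found. This is the criterion that Kushner (1964) maximized. Their Theorem 1 gives convergence for deterministic problems under their Assumption 1, which requires the objective to be nearly optimal on a whole neighborhood of the optimal set. The method was developed further by Sun, Hong, and Hu (2014) and Sun, Hu, and Hong (2018). Wang et al. (2025) obtain convergence and rates for related algorithms whose sampling densities are bounded below. Such a bound gives the classical guarantee at once. To our knowledge, it has not been determined whether the original sampling distribution gives it.

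In this paper we show that it does not. We use the one-dimensional Brownian model that motivates the GPS algorithm, together with a stationary version that satisfies the conditions of Sun, Hong, and Hu (2011) on weights and correlation. Suppose that the objective equals a $\beta$-Hölder *background* $g_0$ outside a *target* $K$ of positive measure. Theorems 1 and 2 give the following picture.

| Target | Can be missed with probability near 1 | Always found almost surely |
|---|---|---|
| arbitrary | $\beta<1/2$ | $\beta\ge 1/2$ |
| contained in $\{g_0<\max g_0\}$ | $\beta<1/3$ | $\beta>1/3$ |

The negative results hold for any number of points per iteration, and the positive results are proved for one point per iteration. We leave $\beta=1/3$ open in the second row, and we make no claim about other weights or higher dimensions.

The closest negative results that we know concern expected improvement. Its iterates are dense under suitable priors (Vazquez and Bect 2010), but they can miss an open set when the covariance is very smooth (Yarotsky 2013) or its parameters are estimated (Bull 2011). Our mechanism is different. The GPS iterates are dense, each has a density, and the target must be fixed before they are drawn. We use the objective to cancel the randomness of the search.

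Section 2 describes the algorithm and the idea of the construction, and Section 3 analyzes the sampling distribution. The negative and positive results are proved in Sections 4 and 5.

## 2 A DESIRED PROPERTY OF RANDOM SEARCH

We maximize a bounded Borel function $g$ on $[0,1]$, evaluated without noise. The desired property is that every Borel set $K$ of Lebesgue measure $|K|>0$ is visited almost surely.

### 2.1 The GPS Algorithm

Fix $s\ge1$, and let $g_k^*$ be the best value found through iteration $k$.

**Step 0.** Evaluate $g$ at $s$ independent uniform points.

**Step $k\ge1$.** From the visited points $x_i$, form

$$Y_k(x)=Z(x)+\sum_i\lambda_i(x)\big(g(x_i)-Z(x_i)\big),\qquad f_k(x)=\frac{\Pr\{Y_k(x)>g_{k-1}^*\}}{\int_0^1\Pr\{Y_k(y)>g_{k-1}^*\}\,dy}.$$

Evaluate $g$ at $s$ independent points drawn from $f_k$.

The weights $\lambda_i$ interpolate linearly between adjacent visited points. Beyond the extreme visited points, the nearest one has weight 1. The centered Gaussian process $Z$ is either of the following.

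- A Brownian motion with $\mathrm{Var}[Z(x)-Z(y)]=\kappa^2|x-y|$. This gives the sampling distribution in Section 2.2 of Sun, Hong, and Hu (2011).
- A stationary process with covariance $\sigma^2e^{-\theta|x-y|}$, for which we put $\kappa^2=2\theta\sigma^2$. This satisfies their Condition 1.

All results hold for both models and all positive parameter values.

### 2.2 Idea of the Construction

A *gap* is an open interval $(a,b)$ between adjacent visited points. Its *deficits* are $A=g_{k-1}^*-g(a)$ and $B=g_{k-1}^*-g(b)$. When the gap is short relative to its deficits, a new point in it falls near the *center*

$$\mu=\frac{Ba+Ab}{A+B}=\frac{a+b}{2}+\frac{b-a}{2}\cdot\frac{A-B}{A+B}. \tag{1}$$

Ordinarily $\mu$ inherits the randomness of $a$ and $b$. However, if $A=c(m-a)$ and $B=c(b-m)$, then $\mu=m$ wherever $a$ and $b$ fell. Two suitably sloped pieces of the objective therefore erase the accumulated randomness, as in deadbeat feedback control. By placing such pieces at all scales, we keep the search close to a schedule fixed in advance. The target is a Cantor set that avoids this schedule.

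## 3 THE SAMPLING DISTRIBUTION WITHIN A GAP

We write $c,C$ for positive constants that may change from line to line, $\bar\Phi$ for the standard normal tail, and $f_k(E)=\int_Ef_k$. Since $e^{z^2/2}\bar\Phi(z)$ is decreasing,

$$\bar\Phi(\sqrt{y+u})\le e^{-u/2}\,\bar\Phi(\sqrt y),\qquad y,u\ge0. \tag{2}$$

Let $v(x)=\mathrm{Var}[Y_k(x)]$, and let $d(x)$ be the distance from $x$ to the visited points. At $x=a+t\ell$ in a gap of length $\ell$,

$$v(x)=(1-t)V(t\ell)+tV((1-t)\ell)-t(1-t)V(\ell),$$

where $V(u)=\mathrm{Var}[Z(u)-Z(0)]$. In both models,

$$c\,d(x)\le v(x)\le C\,d(x)\ \text{ on }[0,1],\qquad v(x)=\kappa^2\ell\, t(1-t)\big(1+O(\ell^2)\big)\ \text{ in gaps}. \tag{3}$$

This is immediate for Brownian motion. For the exponential model, expand $V(u)=2\sigma^2(1-e^{-\theta u})$. The power $u^j$ contributes a multiple of $\ell^jt(1-t)[t^{j-1}+(1-t)^{j-1}-1]$, which vanishes for $j=2$. The upper bound follows from $V(u)\le\kappa^2u$. For the lower bound, $v(x)$ is at least the conditional variance of $Z(x)$ given all values at distance at least $d(x)$, which is $\sigma^2\tanh(\theta d(x))$.

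**Lemma 1**

(i) Almost surely, the visited points are dense.

(ii) Let $E\subseteq J$ be sets determined at a stopping time, and let $T$ be the first later iteration that samples in $J$. If $f_k(E)\le\varepsilon f_k(J)$ in all later iterations $k\le T$, then iteration $T$ samples in $E$ with probability at most $s\varepsilon$.

(iii) Let $s=1$, and let the sets $E_k$ be determined before iteration $k$. If $f_k(E_k)\le\varepsilon f_k(\{d\ge r\})$ for all $k$, then the expected number of iterations $k$ that sample in $E_k$ is at most $\varepsilon(1+1/r)$.

*Proof.* (i) While an interval is unvisited, (3) and the boundedness of $g$ bound $f_k$ below on its middle third. Apply this to all rational intervals.

(ii) Summing over the later iterations, the probability is at most $s\varepsilon\sum_k\mathrm E[1_{\{T\ge k\}}f_k(J)]\le s\varepsilon\sum_k\Pr\{T=k\}$.

(iii) At most $1+1/r$ samples can fall at distance at least $r$ from all earlier ones. Hence $\sum_k\mathrm E[f_k(\{d\ge r\})]\le1+1/r$. ∎

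For a gap of length $\ell$, let $\pi$ be the density $f_k$ conditioned on the gap, and put

$$\zeta=\frac{A+B}{\kappa\sqrt\ell},\qquad \tau=\frac{\ell}{2\zeta}=\frac{\kappa\,\ell^{3/2}}{2(A+B)},\qquad L=\log(1/\ell).$$

**Lemma 2** Fix $C_0$. If $A,B\le C_0$, $\zeta\ge1$ and $\ell$ is sufficiently small, then $\pi(\{|x-\mu|>2L\tau\})\le\ell^4$.

*Proof.* The probability of improvement is $\bar\Phi(z(x))$, where $z(x)=(A(1-t)+Bt)/\sqrt{v(x)}$. Put $t_0=A/(A+B)$. By (3),

$$z(x)^2=(z_0^2+Q)\big(1+O(\ell^2)\big),\qquad z_0^2=\frac{4AB}{\kappa^2\ell},\qquad Q=\frac{\zeta^2(t-t_0)^2}{t(1-t)}. \tag{4}$$

As $z_0^2\le C/\ell$, we have $z_0^2-1+Q/2\le z^2\le z_0^2+1+2Q$ for small $\ell$.

By symmetry assume $t_0\le1/2$. On $t_0\le t\le t_0+1/(4\zeta^2)$ we have $Q\le1$, whereas $|x-\mu|>2L\tau$ implies $Q\ge4L^2$. By (2), the probability in question is at most $4\zeta^2e^{2-L^2}\le C\ell^{-1}e^{-L^2}\le\ell^4$. ∎

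## 4 OBJECTIVES ON WHICH THE GPS ALGORITHM FAILS

**Theorem 1** Consider the algorithm of Section 2.1 with any $s\ge1$. Let $0<\beta<1/2$ and $0<\varepsilon<1$. For each of (a) and (b) below, there exist a $\beta$-Hölder function $g_0$ with $\max g_0=0$ and a compact set $K$ such that the statement holds for the objective

$$g=1\ \text{ on }K,\qquad g=g_0\ \text{ outside }K.$$

(a) $|K|>0$ and $\Pr\{g_k^*\le0\text{ for all }k\}\ge1-\varepsilon$.

(b) $|K|\ge1-\varepsilon$ and $\Pr\{g_k^*\le0\text{ for all }k\}>0$.

If $\beta<1/3$, we may also require $g_0=-1$ on $K$.

The runs on $g$ and $g_0$ agree until $K$ is visited, so we analyze the run on $g_0$.

### 4.1 Construction of the Target and the Background

We choose parameters in one of two ways.

- For general $\beta<1/2$, take $0<\alpha<1/2$ and $0<\delta<1/2-\alpha$ with $\beta(1+\delta)<\alpha$. Set $\Delta_0=0$.
- For the last assertion of the theorem, take $\alpha=0$ and $0<\delta<1/2$ with $\beta(1+\delta)<\delta$. Set $\Delta_0=1$.

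With a length $r$ we associate

$$N=\big\lceil\sqrt{\log(1/r)}\,\big\rceil,\qquad \xi=e^Nr^{3/2-\alpha},\qquad w=r^{1+\delta}.$$

As $r\to0$, $e^N$ grows faster than every power of $\log(1/r)$ and more slowly than every positive power of $1/r$. All lengths $r$ will be at most a sufficiently small number $R$. In particular, $N\ge4$ and

$$e^{32N}\xi\le w\le e^{-36N}r/8. \tag{5}$$

The schedule consists of deterministic points called *nodes*, each with a positive *depth*. To *split* the piece between two adjacent nodes is to place a node at the center (1), with the depths used as deficits.

A *cell* is a closed interval of length $r$ whose ends are nodes of a common depth $D\ge r^\alpha$. We start from one or more nonoverlapping *root* cells with $r=R$ and $D=R^\alpha$. Each cell is processed as follows, and all nodes placed in these steps have depth $r^\alpha$. Put $h=r^\alpha/D\le1$.

**Step 1.** Split the cell at its midpoint. Repeatedly split the rightmost piece, which divides its length by $1+h$, until its length is at most $e^{-N}r$. Do the same on the left. Discard the two end pieces.

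**Step 2.** *Refine* each remaining piece into 32 equal parts by five levels of splitting. In coordinates in which the piece is $[0,1]$:

- *aim* the nodes $1/4$ and $1/2$ at the node $3/8$;
- aim the node $7/16$ at the node $13/32$;
- declare the part $[3/8,13/32]$ a *child* cell.

**Step 3.** Refine the other 31 parts in the same way, and continue for $N$ rounds of refinement in all. Discard the remaining parts that are not child cells.

Let $K$ be the set of points that belong to cells of every generation. Each generation has finitely many cells, so $K$ is compact.

We next define a function $\Delta\ge0$. A node $m$ placed in a cell of length $r$ has the *window* $[m-w,m+w]$. On this window set

$$\Delta(x)=r^\alpha\,\frac{x-m'}{m-m'}\ \text{ if $m$ is aimed at $m'$},\qquad \Delta(x)=r^\alpha\ \text{ otherwise}.$$

Ends of roots are treated as unaimed nodes with $r=R$. Continue $\Delta$ linearly to the value $\Delta_0$ at $m\pm2w$, and set $\Delta=\Delta_0$ outside all the intervals $[m-2w,m+2w]$.

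**Proposition 1** For small $R$, the intervals $[m-2w,m+2w]$ are disjoint from each other and from $K$, and $\Delta$ is $\beta$-Hölder. The fraction of each root occupied by $K$ tends to 1 as $R\to0$.

*Proof.* Step 1 produces pieces of length at least $he^{-N}r/2$. After Step 3, all pieces therefore have length at least $he^{-N}32^{-N}r/2\ge he^{-6N}r$.

We claim that $h\ge e^{-6N}$. Roots have $h=1$. If the claim holds for a cell, then a child, whose quantities we denote by primes, has $h'=(r'/r)^\alpha\ge(e^{-12N})^{1/2}\ge e^{-6N'}$. This proves the claim. Hence

$$\text{every piece of a cell has length at least }e^{-12N}r. \tag{6}$$

It follows that $\log(1/r')\le N^2+12N$, so $N'\le2N$. All nodes and descendant cells inside a child are at distance at least $e^{-12N'}r'\ge e^{-36N}r\ge8w$ from its ends. Together with (5) and (6), this gives the disjointness.

Thus $\Delta-\Delta_0$ is a sum of continuous bumps with disjoint supports. Each has absolute height at most $H$ and Lipschitz constant at most $H/w$, where $H=2r^\alpha$ if $\alpha>0$, and $H=e^{12N}r^\delta$ if $\alpha=0$. Its Hölder constant is at most $2H/w^\beta$, which is uniformly bounded by our choice of parameters. The sum is therefore $\beta$-Hölder.

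Finally, a cell discards at most a fraction $2e^{-N}+(31/32)^N$ of its length. Cells of generation $i$ have $r\le32^{-i}R$. The total fraction discarded is at most $3\sum_{i\ge0}(31/32)^{\sqrt{\log(1/R)+i}}$, which tends to 0. ∎

### 4.2 Keeping the Search on Schedule

We say that a cell is *locked* if some gap has its ends within $e^{19N}\xi$ of the corresponding ends of the cell, and has both deficits equal to $D$.

**Proposition 2** Let $g_0\le0$ be bounded and equal to $-\Delta$ inside the roots, with $R$ small. Suppose that at a stopping time the best value is 0 and all roots are locked. Then $K$ is never visited, with conditional probability at least $1-2R$.

*Proof.* The best value remains 0, so the deficit of a new point $x$ in a root is $\Delta(x)$. We represent each scheduled piece by an actual gap, beginning with the roots.

A scheduled split *succeeds* if the first iteration that samples in the representing gap puts all its points in that gap within $\xi$ of the gap's center. Here $\xi$ belongs to the cell being processed. The leftmost and rightmost new gaps then represent the two new pieces. The *error* of a sampled point is its distance from the corresponding node.

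Consider a locked cell, and suppose that its splits succeed. We show inductively that all errors are at most $e^{32N}\xi$. By (5), every point then lies in the window of its node.

In Step 1, actual deficits equal the depths. The center is thus a fixed convex combination of the ends, and each split increases the error by at most $\xi$. By (6) there are at most $e^{12N}$ splits, so these errors are at most $e^{20N}\xi$.

In Steps 2 and 3, consider a piece of length $u$ whose ends have errors at most $E$, where $\xi\le E\le w$. If an end $m$ is aimed at $m'$, then $|m-m'|\ge u/4$. Each deficit therefore differs from $r^\alpha$ by at most $(4E/u)r^\alpha\le r^\alpha/2$. The actual gap has length at most $2u$. By (1), the new error is at most $E+8E+\xi\le10E$. There are $5N$ levels of splitting, and $10^{5N}\le e^{12N}$. This proves the error bound.

The ends of the children have much smaller errors. Use the coordinates of Step 2, and measure deficits in units of $r^\alpha$.

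- The gap $(a,b)$ representing $[1/4,1/2]$ has $A=8(3/8-a)$ and $B=8(b-3/8)$. Its center is exactly $3/8$, so the error at that node is at most $\xi$.
- The gap $(a,b)$ representing $[3/8,7/16]$ has $A=1$ and $B=32(b-13/32)$. Its center is $13/32+\frac{B}{A+B}(a-3/8)$, so the error at $13/32$ is at most $2\xi$.

Both nodes are unaimed, and (6) gives $2\xi\le2e^{18N}\xi'\le e^{19N'}\xi'$. Hence every child becomes locked.

It remains to bound the probability of a failure. As long as the preceding splits have succeeded, a representing gap has length between $e^{-12N}r/2$ and $2r$, and $r^\alpha\le A+B\le4$. Thus $\zeta\ge1$ and $2L\tau\le\xi$. By Lemmas 1(ii) and 2, its split fails with probability at most $s(2r)^4\le r^3$. A cell contributes at most $e^{12N}r^3\le r^2$ to the union bound. Generation $i$ contributes at most $32^{-i}R$, and the total is at most $2R$.

If no split fails, then at all times each point of $K$ lies in a gap awaiting a scheduled split. Samples in these gaps fall in windows, which are disjoint from $K$. ∎

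### 4.3 Locking the Roots

*Proof of Theorem 1(b).* Let $1/R$ be a large integer, and take the roots $[jR,(j+1)R]$ for $1\le j\le1/R-2$. Let $g_0=0$ on $[0,R/4]$ and $g_0=-\Delta$ on $[R/2,1]$, with linear interpolation between. Proposition 1 gives the Hölder continuity, $|K|\ge1-\varepsilon$, and $g_0=-\Delta_0$ on $K$.

Every $f_k$ is positive almost everywhere. With positive probability, iteration 0 therefore samples only in $[0,R/4]$, and iteration $j$ samples only within $\xi$ of $jR$, for $1\le j<1/R$. All roots are then locked, and Proposition 2 applies. ∎

*Proof of Theorem 1(a).* Take one root $[p,q]=[1/2,1/2+R]$, and let $M=4/\varepsilon$. We first use the background

$$g_0(x)=\begin{cases}-R^\alpha\max\{1,(p-x)/R\},&p-MR\le x\le p,\\ -\Delta(x),&p<x<q,\\ 0,&\text{otherwise}.\end{cases}$$

Call $[p-MR,q)$ the valley. Limits below are taken as $R\to0$ with $M$ fixed.

Sampling is uniform up to and including the first iteration that hits the valley. With probability $1-o(1)$, that iteration puts exactly one point $a$ in the valley, and an earlier iteration has visited $(q,q+\sqrt R/2)$. The point $a$ is uniform in the valley, so $a<p-R$ with probability $(M-1)/(M+1)\ge1-\varepsilon/2$. Assume that these events occur.

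Until $(a,q)$ is sampled, it lies in a gap $(a,b)$ with $b-a\le\sqrt R$, $B=0$ and $R^\alpha\le A\le MR^\alpha$. By (3),

$$z(x)^2=\frac{A^2}{\kappa^2}\Big(\frac1{x-a}-\frac1{b-a}\Big)\big(1+O(R)\big).$$

For $a<x\le q-\xi$ and $q-\xi/2\le x'<q$, this gives $z(x')^2\le C/R$ and $z(x)^2-z(x')^2\ge cR^{\alpha-1/2}$. By (2), $f_k((a,q-\xi])=o(1)f_k((a,q))$, uniformly in $b$. Lemma 1 shows that, with probability $1-o(1)$, the first samples in $(a,q)$ all lie in $(q-\xi,q)$.

Let $b$ now be the leftmost of these samples. The gap $(a,b)$ has deficits $R^\alpha(p-a)/R$ and $R^\alpha$. With these deficits its center would be $p$ if $b=q$, so the actual center is within $\xi$ of $p$. By Lemmas 1 and 2, with probability $1-o(1)$ the first samples in $(a,b)$ lie within $2\xi$ of $p$. The root is thus locked at a finite time with probability at least $1-\varepsilon/2-o(1)$.

Fix a small $R$. Replace the two jumps of $g_0$ by linear ramps just outside the valley, so that $g_0$ becomes $\beta$-Hölder. As the ramps shrink, the probability that the original run visits them before a finite locking time tends to 0. Proposition 2 now gives (a). ∎

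The example also restricts the guarantees available for continuous objectives.

**Corollary 1** For the algorithm of Section 2.1 and any $0<\varepsilon<1/2$, there exist a compact set $K$ with $|K|>0$ and a constant $C$ with the following property. For every $k$, some continuous $g:[0,1]\to[-C,1]$ has maximum 1, optimal set $K$, and $\Pr\{g_k^*\le0\}\ge1-2\varepsilon$.

*Proof.* Take $g_0$ and $K$ from Theorem 1(a), and put $g=\max\{g_0,\,1-n\,\mathrm{dist}(\cdot,K)\}$. If the run on $g_0$ misses $K$, its points through iteration $k$ have positive distance from $K$. For all large $n$, the functions $g$ and $g_0$ agree at these points. Let $n\to\infty$. ∎

**Remark 1** These continuous objectives satisfy Assumption 1 of Sun, Hong, and Hu (2011). Their convergence theorem therefore admits no rate that depends on the objective only through its range and the measure of its optimal set. On the same objectives, pure random search fails with probability at most $(1-|K|)^{s(k+1)}$.

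## 5 OBJECTIVES ON WHICH THE GPS ALGORITHM SUCCEEDS

We now show that neither exponent in Theorem 1 can be increased when $s=1$.

**Theorem 2** Consider the algorithm of Section 2.1 with $s=1$. Suppose that $g$ agrees outside a Borel set $K$ with a $\beta$-Hölder function $g_0$ on $[0,1]$. Then $K$ is visited almost surely in each of the following cases:

(a) $\beta\ge1/2$ and $|K|>0$;

(b) $\beta>1/3$ and $|K\cap\{g_0<\max g_0\}|>0$.

As before, we may run the algorithm on $g_0$. We normalize $\max g_0=0$ and write $\eta=-g_{k-1}^*$ for the current error. By Lemma 1(i), $\eta\to0$ almost surely.

### 5.1 Regular Splits

To prove (b), we may assume that $1/3<\beta<1/2$, that $K\subset(0,1)$ is compact with $|K|>0$, and that $g_0\le-2c_0<0$ on $K$. We choose a large constant $C_1$ and then a small constant $\ell_*$.

A gap is *deep* if $\ell\le\ell_*$ and $A,B\ge c_0$. The split of a deep gap by a new point $m$ is *regular* if

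$$\eta\le C_1\ell^\beta\qquad\text{and}\qquad|m-\mu|\le2L\tau. \tag{7}$$

In a deep gap, $|A-B|\le C\ell^\beta$ and $\tau$ is of order $\ell^{3/2}$. The second condition in (7) therefore implies

$$m=(a+b)/2+O(\ell^{1+\beta}). \tag{8}$$

**Lemma 3** Almost surely, only finitely many splits of deep gaps are irregular.

*Proof.* Consider deep gaps with lengths in $(r/2,r]$. By (8), points satisfying the second condition in (7) lie in $\{d\ge r/6\}$. Lemmas 1(iii) and 2 bound the expected number of violations of this condition by $2r^4(1+6/r)$.

If $\eta>C_1(r/2)^\beta$, then Hölder continuity shows that no visited point is within $Mr$ of a maximizer of $g_0$, where $M$ is a constant multiple of $C_1^{1/\beta}$. Hence $d\ge Mr/2$ on an interval of length $Mr/2$. By (3), the probability of improvement is at least $\bar\Phi(C/\sqrt{Mr})$ on that interval, and at most $\bar\Phi(c/\sqrt r)$ in the gaps considered. For large $C_1$, (2) and Lemma 1(iii) bound the expected number of violations of the first condition by $Cr^{-2}e^{-c/r}$.

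Both bounds are summable over $r=2^{-j}\ell_*$, $j\ge0$. ∎

The density $\pi$ depends only on $a$, $b$ and $\eta$. Let $P(m\mid a,b)$ be the supremum of $\pi(m)$ over those $\eta\ge0$ for which $(a,b)$ is deep and (7) holds, and let it be 0 if there are none. Given the history up to the creation of a gap, $P$ bounds the sub-probability density of a regular split point, whenever the split occurs.

Exact bisection maps $b$ to $(a+b)/2$ and so multiplies densities by 2. The next proposition shows that a regular split does little more. Its proof freezes the coefficients of a Gaussian step, an idea used for stochastic differential equations by Fournier and Printems (2010).

**Proposition 3** Let $\nu=(3\beta-1)/4>0$. Then $P(m\mid a,b)\le C(b-a)^{-3/2}$, and

$$\int P(m\mid a,b)\,db\le2+C(m-a)^\nu,\qquad\int P(m\mid a,b)\,da\le2+C(b-m)^\nu.$$

*Proof.* In a deep gap, (4) and (8) give

$$z(x)^2=z_0^2+(x-\mu)^2/\tau^2+O(\ell^{1/2})\qquad\text{for }|x-\mu|\le2L\tau,$$

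with $z_0^2\ge c/\ell$. Recall that $\bar\Phi(z)=(2\pi)^{-1/2}z^{-1}e^{-z^2/2}(1+O(z^{-2}))$. Let $\varphi_\tau$ be the $N(0,\tau^2)$ density. Both $\pi$ and $\varphi_\tau(\cdot-\mu)$ give this interval mass $1-O(\ell^4)$. On the interval we therefore have

$$\pi(x)=\big(1+O(\ell^{1/2})\big)\,\varphi_\tau(x-\mu). \tag{9}$$

This proves the pointwise bound.

Fix $a$ and $m$, and put $u=m-a$. Call $(b,\eta)$ admissible if it makes the split at $m$ regular. If there is no such pair, the first integral is 0. Otherwise fix an admissible pair $(b_1,\eta_1)$, with associated $\mu_1$ and $\tau_1$.

Every admissible pair has $\ell=2u(1+O(u^\beta))$ and $\tau=\tau_1(1+O(u^\beta))$. The difference $A-B=g_0(b)-g_0(a)$ is $O(u^\beta)$ and does not depend on $\eta$, while $A+B$ varies by $O(u^\beta)$ among admissible pairs. With $y=b-b_1$, (1) yields

$$\mu-\mu_1=y/2+O\big(u^\beta|y|+u|y|^\beta+u^{1+2\beta}\big). \tag{10}$$

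Put $L_u=\log(1/u)$. Both centers are within $Cu^{3/2}L_u$ of $m$, so

$$|y|\le Cu^{3/2}L_u+Cu|y|^\beta.$$

Since $\beta>1/3$, we have $1/(1-\beta)>3/2$, and hence $|y|\le Cu^{3/2}L_u$. The remainder in (10) is then $O(u^{1+3\beta/2}L_u)=O(\tau_1u^{2\nu}L_u)$.

As $|m-\mu|/\tau=O(L_u)$, replacing $\mu$ by $\mu_1+y/2$ and $\tau$ by $\tau_1$ changes the logarithm of the right side of (9) by $O(u^{2\nu}L_u^2)$. Thus

$$P(m\mid a,b)\le(1+Cu^\nu)\,\varphi_{\tau_1}\big(m-\mu_1-(b-b_1)/2\big).$$

Integrating over $b$ proves the first integral bound. The second follows by reflection. ∎

### 5.2 Convergence

*Proof of Theorem 2(b).* Condition on the history through a fixed iteration, and let $I$ be a gap of length $\ell_0\le\ell_*$. A *regular descendant of generation $j$* is a gap obtained from $I$ by $j$ regular splits. By (8), for small $\ell_*$ its length lies between $r_j/4$ and $r_j$, where $r_j=2^{1-j}\ell_0$. Let $T_I$ be the set of points that lie in regular descendants of every generation. We claim that $|K\cap T_I|=0$ almost surely on the event that $K$ is never visited.

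Fix $J\ge2$. For $j\ge J$, keep only the regular descendants whose ancestor in generation $J$ shares no end with $I$. Regard them as points $(a,b)\in\mathbb R^2$, and consider their expected counting measure.

For $j=J$, the two ends are split points from different generations. Each has a bounded conditional sub-probability density by Proposition 3. The measure therefore has a bounded density $\rho_J$. Counting left and right children shows that the later measures have densities satisfying

$$\rho_{j+1}(x,y)\le\int\rho_j(x,b)P(y\mid x,b)\,db+\int\rho_j(a,y)P(x\mid a,y)\,da\le(4+Cr_j^\nu)\|\rho_j\|_\infty.$$

Since $\sum_jr_j^\nu<\infty$, we obtain $\|\rho_j\|_\infty\le C'4^j$, where $C'$ may depend on $I$ and $J$ but not on $j$.

If $K$ is never visited, a regular descendant of generation $j$ that meets $K$ has its left end in

$$U_j=\{x:0<\mathrm{dist}(x,K)\le r_j\}.$$

The expected total length of the kept descendants with left end in $U_j$ is at most $C'4^jr_j^2|U_j|=4C'\ell_0^2|U_j|$. This tends to 0 because $K$ is compact. On the event that $K$ is never visited, $K\cap T_I$ is therefore almost surely contained, up to a null set, in the two extreme descendants of generation $J$. These have total length at most $2r_J$. Letting $J\to\infty$ proves the claim.

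The claim holds simultaneously for all gaps of length at most $\ell_*$ at all iterations, since there are countably many. By Lemmas 1(i) and 3, almost surely there is an iteration after which every unvisited point of $K$ lies in a deep gap and all splits of deep gaps are regular. Every gap is eventually split. If $K$ were never visited, it would thus be covered by finitely many of the null sets $K\cap T_I$, contradicting $|K|>0$. ∎

*Proof of Theorem 2(a).* By (b), we may assume that $K_0=K\cap\{g_0=0\}$ has positive measure. The function $g_0$ is $1/2$-Hölder. For $x\in K_0$ in a gap,

$$g_{k-1}^*-\mathrm E[Y_k(x)]\le g_0(x)-\mathrm E[Y_k(x)]\le C\big[(1-t)\sqrt{t\ell}+t\sqrt{(1-t)\ell}\,\big]\le2C\sqrt{d(x)}.$$

The final bound also holds beyond the extreme visited points. By (3), the probability of improvement is at least a constant $c>0$ at all unvisited points of $K_0$. Each iteration therefore samples in $K_0$ with conditional probability at least $c|K_0|$. ∎

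**Corollary 2** Consider the algorithm of Section 2.1 with $s=1$, and let $g^*=\sup g$. Suppose that, for every $\varepsilon>0$, the set $\{g>g^*-\varepsilon\}$ has positive measure and $g$ is $1/2$-Hölder on its complement. Then $g_k^*\to g^*$ almost surely. The statement is false if $1/2$ is replaced by any smaller positive exponent.

*Proof.* A real Hölder function on a subset of $[0,1]$ extends to $[0,1]$ with the same exponent (McShane 1934). Apply Theorem 2(a) to $K=\{g>g^*-1/n\}$ for each $n$. Theorem 1 gives the last assertion. ∎
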